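# ADMISSIBILITY OF VARIABLE SELECTION FROM ABOVE AND FROM BELOW UNDER 0–1 LOSS

Claude

*Autonomous unpublished manuscript*

Intrinsic priors give two procedures for variable selection in normal regression. One compares each model with the intercept-only model (selection from below), the other with the full model (selection from above), and they are usually treated as interchangeable. We show that they are not. For every full-rank design with at least two regressors besides the intercept and at least one residual degree of freedom, the first is admissible under 0–1 loss and the second is inadmissible. More generally, suppose that models of each size are scored by a continuous, strictly increasing function of their residual sum of squares relative to that of the full model, which is preferred once this ratio is large. Such a criterion is admissible if and only if it agrees almost everywhere with a Schwarz criterion having some size penalty. Mallows' $C_p$ is inadmissible, and when equally probable models are compared with the full one through a common mixture of $g$-priors, the admissible mixtures form a one-parameter beta-prime family. Finally, for orthogonal designs with $k=o(n/\log n)$ regressors, the Type I error of intrinsic selection from above tends to zero exactly when $k=o((n\log n)^{1/3})$, whereas $k=o((n\log n)^{1/2})$ suffices from below.

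**1. Introduction.** Objective Bayes factors are built for pairs of nested models. To select among all subsets of $k$ regressors, one therefore needs a reference model that is comparable with every other. Comparing with the full model, as Casella and Moreno (2006) did for intrinsic priors, gives variable selection from above (VSA). Comparing with the intercept-only model gives variable selection from below (VSB).

Casella, Girón, Martínez and Moreno (2009) proved that for fixed $k$ both procedures are consistent and share the Schwarz approximation. They noted that the normalized Bayes factors of VSA are not true posterior probabilities, but regarded the direction of encompassing as essentially immaterial. Numerical comparisons support this view [Moreno and Girón (2008)], and it is repeated in Moreno, Girón and Casella (2015). The same lack of coherence is known for full-based mixtures of $g$-priors [Liang et al. (2008)].

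We ask whether the lack of coherence has a frequentist cost. Is there a rule that finds the true model at least as often as VSA for all parameter values, and more often for some? There is, for every full-rank design with $n>k\geq3$, the intercept being counted in $k$. The rule is explicit, and it is strictly better whenever the true model is neither the smallest nor the largest. No such rule exists for VSB.

The defect is not peculiar to intrinsic priors. Our main result, Theorem 2, determines all admissible criteria that depend on a model only through its size and the ratio of its residual sum of squares to that of the full model, under the continuity, monotonicity and range conditions of Section 2.2. They are exactly the penalized likelihood criteria. Thus the Schwarz form, which VSA attains in the limit, would have to hold exactly for VSA to be admissible.

Admissibility in variable selection has been studied before. Stone (1981) used a loss combining fit and complexity, and Kempthorne (1984) used prediction loss. Closer to our setting, Butler (1981) proved admissibility of residual criteria for subsets of a fixed size, and Takada (1982) treated rules of the AIC type. We claim no novelty for the admissibility of penalized likelihood, which we obtain as a by-product. To our knowledge the converse is new, as are the results for VSA, VSB and $C_p$.

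Section 2 describes the procedures, and Section 3 proves admissibility from below. Section 4 characterizes the admissible criteria from above and constructs the improvement on VSA. Section 5 shows that the two directions also separate asymptotically when $k$ grows. Section 6 is a discussion, and a geometric lemma is proved in the Appendix.

## 2. Procedures for variable selection.

Let $\mathbf y\sim \mathrm N_n(\mathbf X\boldsymbol\alpha,\sigma^2\mathbf I)$ with $\theta=(\boldsymbol\alpha,\sigma)$ unknown. Throughout, $\mathbf X$ is an $n\times k$ matrix of full rank with first column $\mathbf 1$, and $n>k\ge3$.

### 2.1. *Model selectors.*

A model is a set $S\subset\{1,\dots,k\}$ containing 1. The smallest is $S_0=\{1\}$ and the largest is $F=\{1,\dots,k\}$. Let $V_S$ be the span of the columns in $S$, $\mathbf H_S$ the projection onto $V_S$, and $RSS_S=\|(\mathbf I-\mathbf H_S)\mathbf y\|^2$. We write $RSS_0$ for $RSS_{S_0}$, and $V_T\ominus V_S$ for the orthogonal complement of $V_S$ in $V_T$. The null set where $RSS_F=0$ is discarded.

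The true model is $S(\theta)=\{1\}\cup\{j:\alpha_j\ne0\}$. A *selector* $\delta$ chooses $S$ with probability $\delta_S(\mathbf y)$. Its probability of correct selection is
$$P(\theta,\delta)=E_\theta\,\delta_{S(\theta)}(\mathbf y),$$
which is one minus its risk under 0–1 loss. We say that $\delta'$ *dominates* $\delta$ if $P(\theta,\delta')\ge P(\theta,\delta)$ for all $\theta$, with strict inequality for some $\theta$. A selector is *admissible* if none dominates it. Competitors need not be invariant.

### 2.2. *The two directions of encompassing.*

For $S\subset T$, a mixture of $g$-priors with mixing distribution $Q$ on $(0,\infty)$ gives the Bayes factor
$$BF_{TS}=\int(1+g)^{(n-|T|)/2}\Bigl(1+g\frac{RSS_T}{RSS_S}\Bigr)^{-(n-|S|)/2}Q(dg).\tag{1}$$
The intrinsic Bayes factor in equation (7) of Casella et al. (2009) corresponds to $Q=Q_{|T|}$, where
$$Q_j\ \text{ is the law of }\ \frac{n}{(j+1)\sin^2\varphi},\qquad\varphi\text{ uniform on }(0,\pi/2).$$
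This follows by substitution; see also Womack, León-Novelo and Casella (2014). VSB maximizes the intrinsic $BF_{SS_0}$. VSA minimizes the intrinsic $BF_{FS}$ and reports probabilities proportional to $1/BF_{FS}$.

Put $x_S=RSS_S/RSS_F$. A *criterion from above* consists of a constant $C_k$ and continuous, strictly increasing functions $C_1,\dots,C_{k-1}$ on $[1,\infty)$ with $\sup_xC_i(x)>C_k$. It gives $F$ the score $C_k$ and any other $S$ the score $C_{|S|}(x_S)$, and selects the lowest score.

Ties have probability zero and are broken in a fixed order. Indeed, if $T\not\subset S$, moving $\mathbf y$ along a column in $T\setminus S$ fixes $x_T$ and makes $x_S$ a nonconstant quadratic. So $S$ and $T$ tie at most twice on each such line.

Comparing every model with $F$ through (1), with a common $Q$, gives the criterion from above
$$C_i(x)=\int(1+g)^{(n-k)/2}(1+g/x)^{-(n-i)/2}Q(dg),\qquad C_k=1.\tag{2}$$
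VSA is the case $Q=Q_k$. Another example is the $C_p$ of Mallows (1973), with $C_i(x)=(n-k)x+2i-n$ and $C_k=k$.

A selector is of *Schwarz type* if it minimizes $c_{|S|}RSS_S$ for some positive constants $c_1,\dots,c_k$. Equivalently, it minimizes $n\log RSS_S$ plus an arbitrary function of $|S|$. BIC, AIC and adjusted $R^2$ are of this type.

## 3. Admissibility of selection from below.

VSB is a Bayes rule for an improper prior, so its admissibility is not automatic. We remove the intercept by a Gaussian tilt, in the manner of Kiefer and Schwartz (1965). The scale is handled by a limiting argument of the kind used by Blyth (1951) and Lehmann and Stein (1953). No moment condition on the priors is needed.

THEOREM 1. *Write $\mathbf X\boldsymbol\alpha=\beta\mathbf 1+\sigma\eta$ with $\eta\perp\mathbf 1$, and give model $S$ prior probability $p_S>0$. Within $S$, use the prior $\sigma^{-1}d\beta\,d\sigma\,\Pi_S(d\eta)$, where $\Pi_S$ is a probability distribution under which the true model is $S$. If the most probable model a posteriori is unique almost everywhere, the selector $\delta$ that chooses it is admissible.*

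PROOF. Suppose that $P(\theta,\delta')\ge P(\theta,\delta)$ for all $\theta$, and put $h_S=\delta'_S-\delta_S$. Let $f_\theta$ be the density of $\mathbf y$. The function $f_\theta(\mathbf y)e^{-\|\mathbf y\|^2/2}$ is proportional to the normal density with mean $\mathbf X\boldsymbol\alpha/(1+\sigma^2)$ and variance $\sigma^2/(1+\sigma^2)$, which has the same true model. Hence
$$\int h_S(\mathbf y)e^{-\|\mathbf y\|^2/2}f_\theta(\mathbf y)\,d\mathbf y\ge0\qquad\text{whenever }S(\theta)=S.\tag{3}$$

Write $\mathbf y=b\mathbf 1/\sqrt n+ru$, with $r>0$ and $u$ a unit vector orthogonal to $\mathbf 1$. With $\phi_d$ the standard normal density in dimension $d$, set
$$\bar h_S(r,u)=e^{-r^2/2}\int h_S(\mathbf y)\phi_1(b)\,db,$$
$$m_S^\varepsilon(u)=\iint\Bigl(\frac{1+\|\eta\|}{t}\Bigr)^{\varepsilon}t^{n-2}\phi_{n-1}(tu-\eta)\,dt\,\Pi_S(d\eta),\qquad0\le\varepsilon\le1,$$
where $t$ runs over $(0,\infty)$. The posterior probability of $S$ is proportional to $p_Sm_S^0(u)$.

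Since $|w^\varepsilon-1|\le\varepsilon(w+w^{-1})$ for $w>0$, we have $|m_S^\varepsilon-m_S^0|\le\varepsilon D_S$ for a function $D_S$, free of $\varepsilon$, with
$$\int D_S(u)\,du=\int E\Bigl[\frac{1+\|\eta\|}{\|Z+\eta\|}+\frac{\|Z+\eta\|}{1+\|\eta\|}\Bigr]\Pi_S(d\eta).$$
Here $Z$ is standard normal in dimension $n-1\ge2$, so the expectation is bounded in $\eta$. Thus $D=\sum_Sp_SD_S$ is integrable.

For $\varepsilon>0$, integrate (3) against $\{\sigma(1+\|\eta\|)\}^\varepsilon\sigma^{-1}d\beta\,d\sigma\,\Pi_S(d\eta)$, substitute $t=r/\sigma$, and sum with weights $p_S$. The integrals converge absolutely because $|\bar h_S|\le e^{-r^2/2}$, and we get
$$\iint\sum_Sp_S\,\bar h_S(r,u)\,m_S^\varepsilon(u)\,r^{\varepsilon-1}\,dr\,du\ge0.\tag{4}$$

Let $\hat S(u)$ be the model chosen by $\delta$, and let $\Delta(u)>0$ be the gap between the two largest values of $p_Sm_S^0(u)$. For $S\ne\hat S$ we have $\bar h_S\ge0$, and
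$$\lambda(r,u):=\sum_{S\neq\hat S}\bar h_S=-\bar h_{\hat S}\le e^{-r^2/2}.$$
The sum in (4) is therefore at most $-\lambda(\Delta-\varepsilon D)$. With $G_\varepsilon=\{u:\Delta\ge2\varepsilon D\}$, this gives
$$\frac12\int_{G_\varepsilon}\!\int_0^\infty\lambda\Delta\,r^{\varepsilon-1}dr\,du\le\Bigl(\varepsilon\int_0^\infty e^{-r^2/2}r^{\varepsilon-1}dr\Bigr)\int_{G_\varepsilon^c}D\,du.$$
As $\varepsilon\to0$, the first factor on the right tends to 1 and the second to 0. By Fatou's lemma $\lambda=0$ almost everywhere, so $\delta'=\delta$ almost everywhere. □

COROLLARY 1. (i) *Maximizing $p_SBF_{SS_0}$ is admissible for any weights $p_S>0$ and any mixing distributions, which may depend on $S$. In particular, VSB is admissible.*

(ii) *Every selector of Schwarz type is admissible.*

PROOF. For (i), let $\Pi_S$ be the mixture over $g$ of $\mathrm N(0,g(\mathbf H_S-\mathbf H_{S_0}))$. To exclude ties, take $T\not\subset S$ and condition on $\mathbf H_S\mathbf y$ and $RSS_S$. This fixes $RSS_0$ and $BF_{SS_0}$, and confines $\mathbf y$ to a sphere of dimension at least one. On that sphere $RSS_T$ is a nonconstant polynomial, and $BF_{TS_0}$ is strictly decreasing in it. So a tie has probability zero.

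For (ii), fix $0<a<(n-k)/2$ and use mixing densities proportional to $g^{a-1}(1+g)^{-(n-|S|)/2}$, as in Maruyama and George (2011). Then $BF_{SS_0}$ is a constant depending on $|S|$ times $(RSS_S/RSS_0)^{-a}$. Suitable weights $p_S$ produce any given $c_1,\dots,c_k$. □

## 4. Admissibility of selection from above.

The analysis has three steps:

1. Show that an admissible criterion cannot decide between two nested models on the basis of noise.
2. Deduce that it must be of Schwarz type.
3. Find the mixtures of $g$-priors that qualify, and improve explicitly on the others.

### 4.1. *A necessary condition.*

The next lemma is a local version of the convexity arguments of Birnbaum (1955) and Matthes and Truax (1967). Related arguments were used in multiple testing by Cohen and Sackrowitz (2005).

LEMMA 1. *Let $S\subsetneq T$, and let $\mathbf y$ and $\mathbf y'$ have the same projection onto $V_T$ and the same $RSS_T>0$. A selector that chooses $S$ on a neighborhood of $\mathbf y$ and $T$ on a neighborhood of $\mathbf y'$ is inadmissible.*

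PROOF. Use the coordinates
$$w=\mathbf H_S\mathbf y,\qquad R=RSS_S^{1/2},\qquad z=(\mathbf H_T-\mathbf H_S)\mathbf y/R,$$
together with the direction $\omega$ of $(\mathbf I-\mathbf H_T)\mathbf y$. Lebesgue measure becomes $J(R,z)\,dw\,dR\,dz\,d\omega$, with $J$ positive and continuous for $R>0$ and $\|z\|<1$. When the mean lies in $V_T$,
$$f_\theta(\mathbf y)=K_\theta(w,R)\,e^{R\langle\zeta,z\rangle},\qquad\zeta=(\mathbf H_T-\mathbf H_S)\mathbf X\boldsymbol\alpha/\sigma^2,\tag{5}$$
for a positive function $K_\theta$.

The two given points share $(w,R,z)$. So there are a ball $U$ and spherical caps $\Omega,\Omega'$ of equal measure such that $S$ is chosen on $U\times\Omega$ and $T$ on $U\times\Omega'$. Take a smooth nonzero $\chi\ge0$ with compact support in $U$, scaled so that $h=J^{-1}\nabla_z^2\chi$ satisfies $|h|\le1$. On $U\times\Omega$, switch from $S$ to $T$ with probability $h^+$. On $U\times\Omega'$, switch from $T$ to $S$ with probability $h^-$.

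Under (5), integration by parts shows that the net probability moved from $S$ to $T$ is
$$|\Omega|\int(\nabla^2_z\chi)f_\theta\,dw\,dR\,dz=|\Omega|\,\|\zeta\|^2\int R^2\chi f_\theta\,dw\,dR\,dz.$$
This is zero if $S$ is true and positive if $T$ is true. The probability of choosing any other model is unchanged for every $\theta$. □

Consider now a criterion from above. A *conflict* for $S\subsetneq T$ is a pair $\mathbf y,\mathbf y'$, with the same projection onto $V_T$ and the same $RSS_T$, such that:

- at both points, $S$ and $T$ score strictly lower than all other models containing $S$;
- $S$ scores strictly lower than $T$ at $\mathbf y$, and strictly higher at $\mathbf y'$.

LEMMA 2. *A criterion from above that has a conflict is inadmissible.*

PROOF. Add to both points a large multiple of the sum of the columns in $S$. The scores of the models containing $S$ do not change. For any other model the ratio $x$ tends to infinity, so its score eventually exceeds $C_k$. By continuity, Lemma 1 applies to the shifted points. □

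We shall find conflicts in the following family. For $S\subsetneq T\subsetneq F$, take unit vectors $e_1\in V_T\ominus V_S$, $e_2\in V_F\ominus V_T$ and $e_3\perp V_F$, and put
$$\mathbf y(\rho,x)=\sqrt{1-\rho}\;e_1+\sqrt{\rho-1/x}\;e_2+\sqrt{1/x}\;e_3,\qquad1/x\le\rho\le1.\tag{6}$$
At this point $x_S=x$ and $x_T=\rho x$, while $\mathbf H_T\mathbf y$ and $RSS_T$ depend on $\rho$ alone.

### 4.2. *The admissible criteria.*

THEOREM 2. *For any fixed design, a criterion from above is admissible if and only if its selector agrees almost everywhere with one of Schwarz type.*

PROOF. Sufficiency is Corollary 1(ii). For necessity, exponentiate so that all scores are positive, and put $c_k=C_k$. We make $C_{k-1},\dots,C_1$ linear in turn, changing the selector only on a null set. Suppose that $C_j(x)=c_jx$ for $i<j<k$, and write
$$\psi=C_i,\qquad m=\min_{j>i}c_j.$$

*Step 1: The best score of a larger model.* Let $|S|=i$ and $x=x_S$. Let $v\in V_F\ominus V_S$ be the direction of $(\mathbf H_F-\mathbf H_S)\mathbf y$, chosen arbitrarily if $x=1$. For $T\supset S$ we have $x_T=x-(x-1)\|\mathbf H_Tv\|^2$. The lowest score of a model strictly containing $S$ is therefore
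$$\gamma_S(x,v)=\min_{T\supsetneq S}c_{|T|}\bigl\{x-(x-1)\|\mathbf H_Tv\|^2\bigr\}.$$
Let $M(x)$ be the maximum of $\gamma_S(x,v)$ over all $S$ of size $i$ and all unit $v\in V_F\ominus V_S$. Then $M$ is continuous, and
$$M(1)=m,\qquad m\le M(x)\le c_k,\qquad M(x)/x\ \text{ is nonincreasing}.\tag{7}$$
Consider the bounded open set $I=\{x>1:m<\psi(x)<M(x)\}$.

*Step 2: The ratio $\psi(x)/x$ is constant on each component of $I$.* Only finitely many $x$ have $\psi(x)\in\{c_{i+1},\dots,c_k\}$. By continuity it suffices to prove local constancy at every other point $x_0\in I$.

Put $\ell=\psi(x_0)$ and choose $S$ with $\max_v\gamma_S(x_0,v)>\ell$. At $x=x_0$, a model $T\supsetneq S$ scores above $\ell$ exactly when
$$q_T(v):=\|\mathbf H_Tv\|^2-\tau_T\|v\|^2<0,\qquad\tau_T=\frac{x_0-\ell/c_{|T|}}{x_0-1}.$$
All the $q_T$ are negative at some $v$, so all $\tau_T>0$. If $c_{|T|}>\ell$, as happens for $T=F$, then $\tau_T>1$ and $q_T$ is negative on the whole unit sphere. The remaining models have $\tau_T<1$, and there is at least one of them because $\ell>m$.

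By the lemma in the Appendix, there are a unit vector $v_0$ and a model $T\ne F$ such that $q_T(v_0)=0$ and all the other forms are negative at $v_0$. As $0<\|\mathbf H_Tv_0\|<1$, we may take $e_1$ and $e_2$ in (6) along $\mathbf H_Tv_0$ and $(\mathbf I-\mathbf H_T)v_0$. With $\rho_0=\ell/(c_{|T|}x_0)$ we have $1/x_0<\rho_0<1$, and $\mathbf y(\rho_0,x_0)$ has $v=v_0$.

For $(\rho,x)$ near $(\rho_0,x_0)$, both $S$ and $T$ then score strictly lower than the other models containing $S$. Their scores are $\psi(x)$ and $c_{|T|}\rho x$. If $\psi(x)/x$ were not locally constant, we could find $x,x'$ arbitrarily near $x_0$ and a value $\rho$ with
$$\psi(x)/x<c_{|T|}\rho<\psi(x')/x'.$$
By continuity $\rho$ would be near $\rho_0$. Then $\mathbf y(\rho,x)$ and $\mathbf y(\rho,x')$ would be a conflict, contrary to Lemma 2.

*Step 3: Every component of $I$ starts where $\psi=m$.* Let $(x_1,x_2)$ be a component, on which $\psi(x)=cx$. For $x$ in it, (7) gives $M(x_1)/x_1\ge M(x)/x>c$. Hence $m\le\psi(x_1)<M(x_1)$. Since $M(1)=m$, we have $x_1>1$. Since $x_1\notin I$, we have $\psi(x_1)=m$. As $\psi$ is strictly increasing, $I$ has at most one component.

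*Step 4: Replacing $\psi$.* If $\psi(1)\ge m$, then $I$ is empty by Step 3, so $\psi\ge M$. Also $mx\ge M(x)$ by (7). In this case put $c_i=m$ and $x_2=1$.

If $\psi(1)<m$, let $x_1$ solve $\psi(x_1)=m$ and put $c_i=m/x_1$. Let $x_2$ be the first $x\ge x_1$ with $\psi(x)=M(x)$. By Steps 2 and 3, $I=(x_1,x_2)$, possibly empty, and $\psi(x)=c_ix$ on $[x_1,x_2]$. For $x\ge x_2$ we have $\psi(x)\ge M(x)$, and also $c_ix\ge M(x)$ by (7). Now apply to all scores an increasing homeomorphism of $(0,\infty)$ that is the identity on $[m,\infty)$ and sends $\psi(x)$ to $c_ix$ for $1\le x\le x_1$. This changes neither the selector nor the scores of sizes above $i$.

In both cases, $C_i(x)$ and $c_ix$ now agree for $x<x_2$, and both are at least $M(x)$ for $x\ge x_2$. A model $S$ of size $i$ whose score is at least $M(x_S)$ is never the unique minimizer. Since ties have probability zero, replacing $C_i(x)$ by $c_ix$ changes the selector only on a null set. This completes the induction. □

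### 4.3. *Mixtures of $g$-priors.*

Call a criterion from above *parsimonious* if $C_1(x)<\dots<C_{k-1}(x)$ for all $x$ and $C_{k-1}(1)<C_k$. Both (2) and $C_p$ are parsimonious. For $1\le i\le k-2$, consider the condition
$$C_{i+1}(s)=C_i(cs)\ \text{ for }1\le s<1+\varepsilon,\quad\text{for some }c>1\text{ and }\varepsilon>0.\tag{$L_i$}$$

LEMMA 3. *If a parsimonious criterion violates $(L_i)$, then every pair $S\subset T$ with $|S|=i$ and $|T|=i+1$ has a conflict.*

PROOF. Since $C_i(1)<C_{i+1}(1)<C_k$, the function $\xi=C_i^{-1}\circ C_{i+1}$ is defined and continuous near 1, and $x_0=\xi(1)>1$. At $\mathbf y(1/x_0,x_0)$ we have $x_T=1$, and $S$ and $T$ tie. Every other model containing $S$ scores strictly higher, because it is either larger than $T$ or of the same size with ratio above 1. The same is true at nearby points.

Failure of $(L_i)$ provides $s,s'$ arbitrarily near 1 and $\rho$ with $s/\xi(s)<\rho<s'/\xi(s')$. Then $\mathbf y(\rho,s/\rho)$ and $\mathbf y(\rho,s'/\rho)$ are a conflict. □

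For $C_p$, condition $(L_i)$ reads $(n-k)(c-1)s=2$ on an interval, which is impossible. Thus $C_p$ is inadmissible. For mixtures of $g$-priors the condition can be solved completely.

THEOREM 3. *The criterion (2) is admissible if and only if*
$$Q(dg)\propto g^{a-1}(1+g)^{-(n-k)/2}\,dg\ \text{ on }(0,\infty),\qquad0<a<(n-k)/2.\tag{8}$$
*For every other $Q$, condition $(L_i)$ fails for all $i\le k-2$.*

We use the following theorem of Deny (1960). If $Y$ is a real random variable with a density, every continuous $f\ge0$ satisfying $f(t)=Ef(t+Y)$ for all real $t$ is a nonnegative mixture of the exponentials $e^{at}$ for which $Ee^{aY}=1$.

PROOF OF THEOREM 3. Under (8), a change of variable gives $C_i(x)=b_ix^a$ for constants $b_i$. The selector is then of Schwarz type and is admissible. By Lemmas 2 and 3, it remains to show that $(L_i)$ for any one $i$ implies (8).

Formula (2) defines $C_i$ and $C_{i+1}$ as analytic functions on $(0,\infty)$. So $(L_i)$ gives $C_{i+1}(s)=C_i(cs)$ for all $s>0$. Put $\nu=(n-i)/2$ and let $W\sim\mathrm{Be}(\nu-1/2,1/2)$. The product of $W$ and an independent $\mathrm{Ga}(\nu,1)$ variable is $\mathrm{Ga}(\nu-1/2,1)$. Taking Laplace transforms,
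$$(1+u)^{-(\nu-1/2)}=E(1+Wu)^{-\nu},\qquad u\ge0.$$
Hence $C_{i+1}(s)=E\,C_i(s/W)$, and $f(t)=C_i(e^t)$ satisfies Deny's equation with $Y=-\log(cW)$.

By strict convexity, $Ee^{aY}=1$ has at most one root besides 0. Since $f>0$ and $f(t)\to0$ as $t\to-\infty$, it follows that $C_i(x)=bx^a$ with $a,b>0$.

Let $\mathcal L$ be the Laplace transform of the measure $(1+g)^{(n-k)/2}Q(dg)$. The gamma integral gives
$$\int_0^\infty e^{-xt}t^{\nu-1}\mathcal L(t)\,dt=\Gamma(\nu)x^{-\nu}C_i(x)=b\,\Gamma(\nu)x^{a-\nu}.$$
The left side is strictly decreasing, so $a<\nu$. Uniqueness of Laplace transforms, used twice, yields $\mathcal L(t)\propto t^{-a}$ and then $(1+g)^{(n-k)/2}Q(dg)\propto g^{a-1}dg$. As $Q$ is finite, $a<(n-k)/2$. □

The intrinsic distribution $Q_k$ is supported on $[n/(k+1),\infty)$, so it is not of the form (8). Neither is a point mass or an inverse gamma distribution.

COROLLARY 2. *VSA is inadmissible. So is the criterion (2) with any fixed $g$, or with the prior of Zellner and Siow (1980).*

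### 4.4. *A selector that dominates VSA.*

Let $\delta$ come from a criterion from above. The improvement is a run-off: when its two leading models differ by one regressor, a $t$-test decides between them.

For each pair $S\subset T\ne F$ with $|T|=|S|+1$, let $\mathbf y^*=2\mathbf H_S\mathbf y-\mathbf y$ be the data with the residuals of $S$ reversed. Let $A_{ST}$ be the set of $\mathbf y$ such that, at both $\mathbf y$ and $\mathbf y^*$, the models $S$ and $T$ score strictly lower than all others. These sets are open and pairwise disjoint.

Let $t$ be the usual $t$-statistic, in model $T$, of the added regressor. Let $P_S$ be the uniform distribution on the sphere determined by $\mathbf H_S\mathbf y$ and $RSS_S$. It is the conditional law of $\mathbf y$ whenever the mean lies in $V_S$. Since $t$ has a continuous law under $P_S$, there is a smallest $\kappa=\kappa(\mathbf H_S\mathbf y,RSS_S)\in[0,\infty]$ with
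$$P_S(A_{ST},\ |t|>\kappa)=P_S(A_{ST},\ \delta\text{ chooses }T).\tag{9}$$
On $A_{ST}$, let $\delta^*$ choose $T$ if $|t|>\kappa$ and $S$ otherwise. Outside these sets, let $\delta^*=\delta$.

THEOREM 4. *Let $\delta$ be VSA, $C_p$, or any parsimonious criterion from above that violates $(L_i)$ for all $i\le k-2$. Then*
$$P(\theta,\delta^*)>P(\theta,\delta)\qquad\text{whenever }S(\theta)\notin\{S_0,F\},$$
*and the two are equal for all other $\theta$.*

PROOF. The change on $A_{ST}$ affects the probability of correct selection only if $S$ or $T$ is true. If $S$ is true, it has no effect, by (9). Every model other than $S_0$ and $F$ is the larger member of some pair, so it suffices to prove a strict gain when $T$ is true.

The gain is $E_\theta h$, where $h=1_{A_{ST}}(1\{|t|>\kappa\}-\delta_T)$. The reflection $\mathbf y\mapsto\mathbf y^*$ preserves $A_{ST}$, $x_S$, $x_T$ and $|t|$, and hence $h$. It reverses the coordinate $z$ of (5), which is now a scalar. So in computing the conditional expectation of $h$ we may replace $e^{R\zeta z}$ by $\cosh(R\zeta z)$.

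As $\zeta\ne0$, this factor is a strictly increasing bounded function $\Lambda(|t|)$. By (9), the conditional gain is a positive multiple of
$$\int h\,\{\Lambda(|t|)-\Lambda(\kappa)\}\,dP_S.$$
The integrand is nonnegative. Hence $E_\theta h\ge0$, with equality only if $\delta_T=1\{|t|>\kappa\}$ almost everywhere on $A_{ST}$.

To exclude equality, take a conflict from Lemma 3 and shift it as in Lemma 2. The reflected points undergo the same shift, so for a large shift both points of the conflict lie in $A_{ST}$. An orthogonal map fixing $V_T$ pointwise carries one to the other, and it preserves $t$, $\kappa$ and Lebesgue measure. But $\delta_T=0$ near the first point and $\delta_T=1$ near the second. So $E_\theta h>0$. □

## 5. Type I errors as the number of regressors grows.

Casella et al. (2009) tabulated Type I errors for single comparisons, and Girón et al. (2010) studied both directions of encompassing for pairs of models of growing dimension. Here the Type I error refers to the whole class: it is the probability of not selecting $S_0$ when $S_0$ is true.

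From below, the critical growth of $k$ is known to be about $n^{1/2}$ [Moreno, Girón and Casella (2015); see also Johnson and Rossell (2012)]. Part (iii) of the next theorem is a version of that fact, included for comparison. From above, the exponent drops to $1/3$.

THEOREM 5. *Suppose that $S_0$ is true, $n\to\infty$ and $k=o(n/\log n)$.*

(i) *For any sequence of designs, if $k^3/n\to\infty$, the probability that VSA assigns to $S_0$ tends to zero in probability.*

(ii) *If the columns of $\mathbf X$ are orthogonal, the Type I error of VSA tends to 0 if and only if $k^3/(n\log n)\to0$. It tends to 1 if $k^3/(n\log n)\to\infty$.*

(iii) *If the columns of $\mathbf X$ are orthogonal and $k^2/(n\log n)\to0$, the Type I error of VSB tends to 0.*

PROOF. Take $\sigma=1$ and put $g_0=n/(k+1)$, $B_S=1/x_S$ and $B=B_{S_0}$. Each of $RSS_0/n$, $RSS_F/n$, $B$ and $g_0/(1+g_0)$ equals $1+o_P(1/\log n)$.

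Let $\tilde Q$ be the probability distribution proportional to $L(g)Q_k(dg)$, where $L(g)=(1+g)^{(n-k)/2}(1+gB)^{-(n-1)/2}$. With $d=|S|-1$,
$$\frac{BF_{FS}}{BF_{FS_0}}=\int(1+gB)^{d/2}\Bigl(\frac{1+gB}{1+gB_S}\Bigr)^{(n-|S|)/2}\tilde Q(dg).\tag{10}$$
Differentiation shows that $(1+g)L(g)$ is nonincreasing wherever $(k-3)gB\ge n-k+2-(n-1)B$. For $k\ge4$ this holds on all of $[g_0,\infty)$ with probability tending to one. On that event, Chebyshev's covariance inequality for the measure $(1+g)^{-1}Q_k(dg)$ gives
$$\int(1+g)^{1/2}d\tilde Q\le\frac{\int(1+g)^{-1/2}dQ_k}{\int(1+g)^{-1}dQ_k}\le\frac{g_0^{-1/2}}{1/(4g_0)}=4\sqrt{g_0}.$$
Since $B\le B_S\le1$, it follows that, simultaneously for all $S$ with $d=1$,
$$\frac{BF_{FS}}{BF_{FS_0}}\le4\sqrt{g_0}\Bigl(\frac{1+g_0B}{1+g_0B_S}\Bigr)^{(n-2)/2}\le4\sqrt{g_0}.\tag{11}$$
The VSA probability of $S_0$ is then at most $4\sqrt{g_0}/(k-1)$. This proves (i).

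For orthogonal columns, $RSS_S=RSS_0-\sum_{j\in S\setminus S_0}z_j^2$, where $z_2,\dots,z_k$ are independent standard normal. If $S=\{1,j\}$, then
$$\log\frac{1+g_0B_S}{1+g_0B}\ge\frac{g_0(B_S-B)}{1+g_0}\ge\frac{g_0B}{1+g_0}\,\frac{z_j^2}{RSS_0}.$$
By (11) and $2\log4<3$, outside an event of vanishing probability VSA rejects $S_0$ whenever $k\ge4$ and $\max_jz_j^2>\log g_0+3$.

In the other direction, $(1+gB)/(1+gB_S)\ge RSS_S/RSS_0$, so (10) gives
$$2\log\frac{BF_{FS}}{BF_{FS_0}}\ge d\log(g_0B)-\frac n{RSS_F}\sum_{j\in S\setminus S_0}z_j^2.$$
Outside an event of vanishing probability, VSA therefore selects $S_0$ whenever $\max_jz_j^2\le\log g_0-1$.

For either cutoff, the expected number of $z_j^2$ exceeding it has exact order $\{k^3/(n\log g_0)\}^{1/2}$. This tends to 0 if and only if $k^3/(n\log n)\to0$, and it tends to infinity if $k^3/(n\log n)\to\infty$. Along any subsequence on which it stays away from 0 we have $k\to\infty$. Independence of the $z_j$ now proves (ii).

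For (iii), $Q_{d+1}$ is supported on $g\ge n/(d+2)$, so (1) gives
$$2\log BF_{SS_0}\le\frac n{RSS_F}\sum_{j\in S\setminus S_0}z_j^2-d\log\frac n{d+2}.$$
Suppose that for every $l\le k-1$, the $l$th largest $z_j^2$ is at most $\lambda_l=\log\{n/(10l)\}$. Using $d!\ge(d/e)^d$ and $d+2\le3d$, the sum above is at most $d\,[\log\{n/(d+2)\}-1/5]$. So $S_0$ is selected, outside an event of vanishing probability.

For large $n$ all $\lambda_l\ge(\log n)/3$. The supposition therefore fails with probability at most
$$\sum_{l=1}^{k-1}\Bigl(\frac{ek}{l}\,\frac{e^{-\lambda_l/2}}{\sqrt{\lambda_l}}\Bigr)^l\le\sum_{l\ge1}\Bigl(\frac{e\sqrt{30}\,k}{\sqrt{n\log n}}\Bigr)^l\to0.\qquad\square$$

For example, with about $n^{2/5}$ orthogonal regressors, the Type I error of VSB tends to 0 and that of VSA tends to 1.

**6. Discussion.** When a criterion from above compares two submodels, it consults $RSS_F$, which depends on regressors belonging to neither. If one of the two is true, this extra information is noise. Theorem 2 says that an admissible criterion must select as though $RSS_F$ cancelled from every comparison. We close with some consequences and limitations.

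1. The VSA probabilities are not posterior probabilities for any prior, proper or improper. For $S\subset T$, posterior odds depend on the data only through $\mathbf H_T\mathbf y$ and $RSS_T$, so they cannot have a conflict.

2. The equality at $S_0$ in Theorem 4 is unavoidable. If $\delta'$ dominates $\delta$, letting the slopes tend to zero shows that under $S_0$ it chooses every model at least as often as $\delta$ does. The two selectors then have the same distribution under $S_0$. In particular, no dominating rule can repair the Type I error in Theorem 5. We do not know whether a dominating rule can be strictly better when $F$ is true.

3. The inadmissibility does not come from small coefficients. The gain in Theorem 4 is strict at every parameter value of every intermediate model, so it survives any lower bound on the nonzero coefficients.

4. We have not estimated the size of that gain, and we expect it to be small when $k$ is fixed and $n$ is large. Also, the results concern 0–1 loss only. They do not rank the procedures for prediction, nor do they favor any particular penalty among the rules of Schwarz type.

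### APPENDIX: A BOUNDARY POINT WITH A SINGLE ACTIVE CONSTRAINT

In Step 2 of Theorem 2, the following lemma is applied with $W=V_F\ominus V_S$ and the subspaces $V_T\ominus V_S$ for which $\tau_T<1$.

LEMMA A. *Let $W_1,\dots,W_r$, $r\ge1$, be distinct nonzero proper subspaces of a Euclidean space $W$, with projections $\mathbf P_l$. Let $\tau_l\in(0,1)$ depend only on $\dim W_l$, and put $q_l(v)=\|\mathbf P_lv\|^2-\tau_l\|v\|^2$. If $O=\{v:q_l(v)<0\text{ for all }l\}$ is nonempty, there is a unit vector at which exactly one $q_l$ vanishes and the others are negative.*

PROOF. If $\dim W=2$, the subspaces are lines and the $\tau_l$ are equal. Each set $\{q_l\ge0\}$ meets the unit circle in two closed arcs centered on $W_l$, and all these arcs have the same length. Take an endpoint of a component of $O$ on the circle. Any closed arc containing this point must end there and extend away from that component. This determines its center, and hence $l$.

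If $\dim W\ge3$, each $q_l$ has rank at least 3 and so is an irreducible polynomial. No two of them are proportional. A negative factor is excluded because both are negative on $O$, and a positive factor because $W_l$ is the positive eigenspace of $q_l$. The common zeros of any two therefore form a set of codimension at least 2.

Almost every segment from the open set $O$ to the open set $\{q_1>0\}$ avoids these sets and the origin. The first point at which such a segment leaves $O$, once normalized, has the required property. □

## REFERENCES

Birnbaum, A. (1955). Characterizations of complete classes of tests of some multiparametric hypotheses, with applications to likelihood ratio tests. *Ann. Math. Statist.* **26** 21–36.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

Butler, R. W. (1981). The admissible Bayes character of subset selection techniques involved in variable selection, outlier detection, and slippage problems. *Ann. Statist.* **9** 960–973.

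Casella, G., Girón, F. J., Martínez, M. L. and Moreno, E. (2009). Consistency of Bayesian procedures for variable selection. *Ann. Statist.* **37** 1207–1228.

Casella, G. and Moreno, E. (2006). Objective Bayesian variable selection. *J. Amer. Statist. Assoc.* **101** 157–167.

Cohen, A. and Sackrowitz, H. B. (2005). Characterization of Bayes procedures for multiple endpoint problems and inadmissibility of the step-up procedure. *Ann. Statist.* **33** 145–158.

Deny, J. (1960). Sur l'équation de convolution $\mu=\mu*\sigma$. *Séminaire Brelot–Choquet–Deny, Théorie du Potentiel* **4**, exposé 5.

Girón, F. J., Moreno, E., Casella, G. and Martínez, M. L. (2010). Consistency of objective Bayes factors for nonnested linear models and increasing model dimension. *RACSAM* **104** 57–67.

Johnson, V. E. and Rossell, D. (2012). Bayesian model selection in high-dimensional settings. *J. Amer. Statist. Assoc.* **107** 649–660.

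Kempthorne, P. J. (1984). Admissible variable-selection procedures when fitting regression models by least squares for prediction. *Biometrika* **71** 593–597.

Kiefer, J. and Schwartz, R. (1965). Admissible Bayes character of $T^2$-, $R^2$-, and other fully invariant tests for classical multivariate normal problems. *Ann. Math. Statist.* **36** 747–770.

Lehmann, E. L. and Stein, C. M. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. *Ann. Math. Statist.* **24** 473–479.

Liang, F., Paulo, R., Molina, G., Clyde, M. A. and Berger, J. O. (2008). Mixtures of $g$ priors for Bayesian variable selection. *J. Amer. Statist. Assoc.* **103** 410–423.

Mallows, C. L. (1973). Some comments on $C_p$. *Technometrics* **15** 661–675.

Maruyama, Y. and George, E. I. (2011). Fully Bayes factors with a generalized $g$-prior. *Ann. Statist.* **39** 2740–2765.

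Matthes, T. K. and Truax, D. R. (1967). Tests of composite hypotheses for the multivariate exponential family. *Ann. Math. Statist.* **38** 681–697.

Moreno, E. and Girón, F. J. (2008). Comparison of Bayesian objective procedures for variable selection in linear regression. *TEST* **17** 472–490.

Moreno, E., Girón, J. and Casella, G. (2015). Posterior model consistency in variable selection as the model dimension grows. *Statist. Sci.* **30** 228–241.

Stone, C. J. (1981). Admissible selection of an accurate and parsimonious normal linear regression model. *Ann. Statist.* **9** 475–485.

Takada, Y. (1982). Admissibility of some variable selection rules in linear regression model. *J. Japan Statist. Soc.* **12** 45–49.

Womack, A. J., León-Novelo, L. and Casella, G. (2014). Inference from intrinsic Bayes' procedures under model selection and uncertainty. *J. Amer. Statist. Assoc.* **109** 1040–1053.

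Zellner, A. and Siow, A. (1980). Posterior odds ratios for selected regression hypotheses. In *Bayesian Statistics* (J. M. Bernardo et al., eds.) 585–603. University Press, Valencia.
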